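\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}

\begin{document}
\title{On a Counting Proof That Linear Coding Rates Depend on the Characteristic of the Finite Field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai proved that for every positive rational number $k/n$ and every finite or co-finite set $P$ of primes, some multiple-unicast network has a rate $k/n$ fractional linear solution over a finite field exactly when the characteristic lies in $P$. We give a short, self-contained proof. Our two networks, one for finite $P$ and one for co-finite $P$, are multiple-unicast from the outset, and a single count of unknowns against equations proves the converse for both. The proof inverts no coding matrix.

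The same count shows that, when the characteristic is outside $P$, no linear solution has rate above $\frac{2q+2}{2q+3}\cdot\frac{k}{n}$. Here $q$ is the product of the primes in $P$ if $P$ is finite, and of the primes outside $P$ if $P$ is co-finite. The count also gives two classes of characteristic-dependent linear rank inequalities.
\end{abstract}

\section{Introduction}
Network coding, introduced by Ahlswede \textit{et al.} \cite{ahlswede}, lets a node transmit functions of the symbols it receives. For multicast networks, linear functions over a large enough finite field achieve the capacity \cite{li}. For general networks they need not \cite{insuff}, and what they do achieve can change with the characteristic of the field. This paper gives a simpler proof that such a change can occur at any prescribed positive rational rate, and for any prescribed finite or co-finite set of characteristics. We first review the earlier work on the two topics involved.

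\begin{itemize}
\item \textit{Linear solutions and the characteristic}\\
The Fano network is linearly solvable only in characteristic $2$, and the non-Fano network only in the other characteristics \cite{insuff}. Dougherty \textit{et al.} \cite{poly} obtained every finite or co-finite set of primes for scalar linear codes, and Rai and Dey \cite{rai} did so for vector linear codes. Das and Rai \cite{dasrai0,dasrai} passed from rate $1$ to an arbitrary rate $k/n$. Their proof eliminates local coding matrices in two different networks of rate $1/n$, and then joins $k$ copies of each. A variant of the gadget of \cite{reversible} makes the networks multiple-unicast.

The shortest earlier route that we know goes through the work of Connelly and Zeger. They give two families of rate $1$ networks with a common building block \cite{cz1}. They show that certain coding matrices are invertible, express others through them, and derive a condition on the characteristic for each family. Replicating messages and edges changes the rate \cite[Lemma 2.2]{cz2}. One message in their networks is demanded twice, so a reduction to multiple unicast is still needed. Their bounds on the linear coding capacity take a separate rank argument.

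\item \textit{Linear rank inequalities and the characteristic}\\
Rank inequalities whose validity depends on the characteristic were found by Blasiak \textit{et al.} \cite{bkl} and by Dougherty \textit{et al.} \cite{rateregion}. Families covering finite and co-finite sets of primes appear in \cite{freiling,dasrai,pena}. Recently, Pe\~na-Macias and Saenz Lesmes \cite{pena2} treated both families of Connelly and Zeger together by the method of \cite{rateregion}, which tracks the codimensions of a sequence of auxiliary subspaces.
\end{itemize}

\subsection{Contributions of this paper}
\begin{itemize}
\item \textit{A short proof of the theorem of Das and Rai}\\
We prove the theorem for finite and co-finite sets at once, in its multiple-unicast form (Theorem~\ref{main}). We do not solve for the coding matrices. We write down one homogeneous linear system in the \emph{messages}, note that it has more unknowns than equations, and read the condition on the characteristic from a non-zero solution. This also bounds the rate away from $k/n$ in the excluded characteristics.

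Our networks are close relatives of those in \cite{cz1}: reversing the edges turns their common part into essentially the building block used there. The grouping of sources and edges that produces the rate $k/n$ follows \cite{dasrai,cz2}. A common vector in the images of several coding maps, which our linear system produces, also plays a role in \cite{dasrai,pena2}. Our factor $\frac{2q+2}{2q+3}$ is the one obtained in \cite{cz1} for the rate $1$ networks for finite sets. The contribution is the choice of connections, which makes the gadget unnecessary, together with the counting argument.

\item \textit{Rank inequalities from the same count}\\
For every finite or co-finite set of primes we deduce a linear rank inequality that is valid in exactly those characteristics (Theorem~\ref{rank}). These inequalities serve the same purpose as those of \cite{dasrai}, but they are different inequalities. They are not needed for Theorem~\ref{main}.
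\end{itemize}

\subsection{Organization of the paper}
Section~\ref{prelim} fixes the network model. Section~\ref{networks} describes the networks, states the counting lemma, and proves the main theorem. Section~\ref{ineq} presents the rank inequalities, and Section~\ref{conclusion} concludes. The counting lemma is proved in Appendix~\ref{appA}, and the validity of the inequalities in Appendix~\ref{appB}. No proof relies on a cited result.

\section{Preliminaries}\label{prelim}
A network is a finite directed acyclic graph with unit capacity edges. Sources have no incoming edges and generate independent messages. Terminals have no outgoing edges and demand some of these messages. The network is \emph{multiple-unicast} if every source generates one message, every terminal demands one message, and every message is demanded by exactly one terminal.

In an $(r,\ell)$ fractional linear code over a finite field $\F$, each message is an arbitrary vector in $\F^r$ and each edge carries a vector in $\F^\ell$. The vector on an edge is a linear function of the message generated at its tail, or of the vectors entering its tail. The code is a \emph{solution} if each terminal obtains its demand as a linear function of the vectors entering it. Its rate is $r/\ell$. A \emph{rate $k/n$ solution} is a $(dk,dn)$ solution for some positive integer $d$. Theorem~\ref{main} remains true if one asks for every $d$ instead.

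We use parallel edges. They can be removed by subdividing each edge, which does not affect the existence of an $(r,\ell)$ solution.

\section{Multiple-unicast networks having a rate $\frac{k}{n}$ linear solution iff the characteristic lies in a prescribed finite/co-finite set}\label{networks}

\subsection{The networks $\N_1$ and $\N_2$}
Fix positive integers $k,n,q$, and put $m=q+1\ge 2$. Both networks carry messages $x_0,\ldots,x_m$ by means of signals $y_0,\ldots,y_m$, as specified in Table~\ref{tab}.

\begin{table}[ht]
\caption{The connections in the two networks}\label{tab}
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
 & $\N_1$ & $\N_2$\\ \hline
$y_i$ $(1\le i\le m)$ is computed from & \multicolumn{2}{c|}{$x_0,\ x_i$}\\ \hline
$x_i$ $(1\le i\le m)$ is decoded from & \multicolumn{2}{c|}{all $y_j$ with $0\le j\le m$, $j\ne i$}\\ \hline
$y_0$ is computed from & $x_1,\ldots,x_m$ & $x_0,x_1,\ldots,x_m$\\ \hline
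$x_0$ is decoded from & $y_1,x_1,\ldots,x_m$ & $y_0,x_1,\ldots,x_m$\\ \hline
\end{tabular}
\end{table}

Each column defines a graph as follows. For $0\le i\le m$ there are a set $S_i$ of $n$ sources, a set $T_i$ of $n$ terminals, and two intermediate nodes $u_i,v_i$. The $h$-th terminal of $T_i$ demands the message of the $h$-th source of $S_i$, so the network is multiple-unicast. A \emph{link} is a set of $k$ parallel edges. There is one link
\begin{enumerate}
\item from $u_j$ to $v_j$, for each $j$;
\item from each source of $S_i$ to $u_j$, whenever $y_j$ is computed from $x_i$;
\item from $v_j$ to each terminal of $T_i$, whenever $x_i$ is decoded from $y_j$;
\item from each source of $S_1\cup\cdots\cup S_m$ to each terminal of $T_0$.
\end{enumerate}
The vector $x_i$ is the concatenation of the $n$ messages of $S_i$, and $y_j$ is the content of the link from $u_j$ to $v_j$.

Call a field \emph{good} for $\N_1$ if $q=0$ in it, and \emph{good} for $\N_2$ if $q\neq0$ in it. Otherwise call it \emph{bad} for that network.

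\subsection{The rates of $\N_1$ and $\N_2$}
A \emph{scheme} for $\N_1$ or $\N_2$ over $\F$ consists of finite dimensional $\F$-vector spaces $M_0,\ldots,M_m,W_0,\ldots,W_m$ and linear maps
\[
y_j:M_0\times\cdots\times M_m\to W_j\qquad(0\le j\le m)
\]
with the following two properties on every input $x=(x_0,\ldots,x_m)$.
\begin{itemize}
\item[(E)] $y_j(x)$ depends only on the messages listed for $y_j$ in Table~\ref{tab}.
\item[(D)] If all the quantities from which $x_i$ is decoded are zero, then $x_i=0$.
\end{itemize}

\begin{lemma}\label{count}
Every scheme over a bad field satisfies
\begin{equation}\label{eqcount}
\dim M_0+2\sum_{i=1}^m\dim M_i\;\le\; m\dim W_0+\sum_{i=1}^m\dim W_i .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{appA}. If (\ref{eqcount}) fails, there is an input on which each of $x_1,\ldots,x_m$ contributes the same non-zero vector to $y_0$, namely $y_0$ itself. The contribution of $x_0$ must then be $-qy_0$. The network $\N_1$ forces this contribution to be zero, and $\N_2$ forces it to be non-zero.

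\begin{theorem}\label{main}
Let $k,n$ be positive integers and let $P$ be a finite or co-finite set of primes. Let $q$ be the product of the primes in $P$ if $P$ is finite, and of the primes outside $P$ if $P$ is co-finite (an empty product is $1$). There is a multiple-unicast network such that, for every finite field $\F$:
\begin{enumerate}
\item[(a)] if the characteristic of $\F$ is in $P$, the network has a $(dk,dn)$ linear solution over $\F$ for every $d\ge1$;
\item[(b)] otherwise, every $(r,\ell)$ linear solution over $\F$ satisfies $\dfrac r\ell\le\dfrac{2q+2}{2q+3}\cdot\dfrac kn$.
\end{enumerate}
In particular, the network has a rate $k/n$ fractional linear solution over $\F$ if and only if the characteristic of $\F$ is in $P$.
\end{theorem}

\begin{IEEEproof}
Take $\N_1$ if $P$ is finite and $\N_2$ if $P$ is co-finite. The good fields are then exactly those with characteristic in $P$.

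(a) In a $(dk,dn)$ code each $x_i$ has $dkn$ symbols, and each link can carry $dkn$ symbols. Let every source send its message on all its links, let $u_j$ send
\begin{equation}\label{code}
y_0=qx_0+x_1+\cdots+x_m,\qquad y_j=x_0+x_j\quad(1\le j\le m),
\end{equation}
and let $v_j$ forward $y_j$. In $\N_1$ the node $u_0$ does not need $x_0$, because $q=0$ in $\F$. For $1\le i\le m$ the terminals of $T_i$ compute
\[
y_0-\sum_{1\le j\le m,\ j\ne i}y_j=x_i+(q-(m-1))x_0=x_i .
\]
The terminals of $T_0$ compute $x_0=y_1-x_1$ in $\N_1$, and $x_0=q^{-1}(y_0-x_1-\cdots-x_m)$ in $\N_2$. Each terminal keeps the part that it demands.

(b) An $(r,\ell)$ linear solution gives a scheme with $M_i=\F^{nr}$ and $W_j=\F^{k\ell}$. Indeed, (E) holds by construction. Also (D) holds, since everything entering $T_i$ is a linear function of the quantities listed for $x_i$. Lemma~\ref{count} gives $(2m+1)nr\le 2mk\ell$, and $m=q+1$.
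\end{IEEEproof}

\section{Rank inequalities that depend on the characteristic}\label{ineq}
For subspaces of a finite dimensional vector space, $H(A,B,\ldots)$ denotes the dimension of their sum, and $H(A|B)=H(A,B)-H(B)$.

Fix one column of Table~\ref{tab}, and let subspaces $X_0,\ldots,X_m,Y_0,\ldots,Y_m$ take the places of the messages and signals. Let $E_j$ be the sum of the subspaces from which $y_j$ is computed, and let $D_i$ be the sum of those from which $x_i$ is decoded. For example, $E_1=X_0+X_1$ and $D_1=Y_0+Y_2+\cdots+Y_m$. Put
\[
\Delta=\sum_{i=0}^mH(X_i)-H(X_0,\ldots,X_m)+\sum_{j=0}^mH(Y_j|E_j)+\sum_{i=0}^mH(X_i|D_i).
\]

\begin{theorem}\label{rank}
Let $q\ge1$, let $m=q+1$, and let $\F$ be a finite field. The inequality
\begin{equation}\label{eqrank}
H(X_0)+2\sum_{i=1}^mH(X_i)\;\le\; mH(Y_0)+\sum_{i=1}^mH(Y_i)+(2m+1)\Delta
\end{equation}
holds for all subspaces of all finite dimensional $\F$-vector spaces if and only if $\F$ is bad for the chosen network. Thus the inequality for $\N_1$ is valid exactly when the characteristic does not divide $q$, and the inequality for $\N_2$ exactly when it divides $q$.
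\end{theorem}

Validity over bad fields is proved in Appendix~\ref{appB}. Over a good field, the code (\ref{code}) supplies a counterexample. Take a basis $e_0,\ldots,e_m$ of $\F^{m+1}$ and set
\[
X_i=\langle e_i\rangle\quad(0\le i\le m),\qquad
Y_0=\langle qe_0+e_1+\cdots+e_m\rangle,\qquad
Y_j=\langle e_0+e_j\rangle\quad(1\le j\le m).
\]
The identities in the proof of Theorem~\ref{main}(a) give $\Delta=0$, so (\ref{eqrank}) would read $2m+1\le2m$.

\section{Conclusion}\label{conclusion}
One dimension count proves the theorem of Das and Rai for finite and co-finite sets of primes, directly for multiple-unicast networks. It also gives an explicit loss of rate in the excluded characteristics and two classes of characteristic-dependent linear rank inequalities. We have not determined the exact linear coding capacity of $\N_1$ and $\N_2$ over bad fields.

\appendices
\section{Proof of Lemma~\ref{count}}\label{appA}
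Suppose that (\ref{eqcount}) fails. We show that the field is good. Write $y_0(x)=A_0x_0+\cdots+A_mx_m$ with linear maps $A_i:M_i\to W_0$. Let $[z]_i$ denote the input that has $z$ in position $i$ and zero elsewhere.

Consider the homogeneous linear system
\begin{equation}\label{system}
y_i(x)=0,\qquad y_0(x)=A_iz_i\qquad(1\le i\le m)
\end{equation}
in the unknowns $x=(x_0,\ldots,x_m)$ and $z_1\in M_1,\ldots,z_m\in M_m$. The left side of (\ref{eqcount}) counts its scalar unknowns, and the right side counts its scalar equations. So it has a non-zero solution. Fix one, and put $w=y_0(x)$.

Let $1\le i\le m$. By (E), changing $x_i$ affects no signal other than $y_0$ and $y_i$. Hence on the input $x-[z_i]_i$ every $y_j$ with $j\ne i$ is zero, and (D) gives $x_i=z_i$. It follows that $x\neq0$ and that $A_ix_i=w$ for $1\le i\le m$. Therefore $w=A_0x_0+mw$, that is,
\begin{equation}\label{key}
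A_0x_0=-qw .
\end{equation}
Moreover $w\ne0$. Otherwise all signals vanish on $x$, and (D) gives first $x_1=\cdots=x_m=0$ and then $x_0=0$.

In $\N_1$ we have $A_0=0$, so (\ref{key}) gives $q=0$ in $\F$.

In $\N_2$, suppose that $q=0$ in $\F$. Then $A_0x_0=0$, and (D) applied to the input $[x_0]_0$ gives $x_0=0$. Hence $y_i([x_i]_i)=y_i(x)=0$ for $1\le i\le m$. The input $[x_1]_1-[x_2]_2$ therefore makes $y_1,\ldots,y_m$ zero, and it makes $y_0=w-w=0$ as well. By (D), $x_1=0$, which contradicts $A_1x_1=w\ne0$. So $q\ne0$ in $\F$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{rank}}\label{appB}
Let $\F$ be bad. We build a scheme from the given subspaces and apply Lemma~\ref{count}. As in \cite{bkl,rateregion}, each violated constraint is paid for by passing to a smaller subspace.

Let $\tilde X=\tilde X_0\oplus\cdots\oplus\tilde X_m$ be the external direct sum of copies of the $X_i$, and let $\pi:\tilde X\to X_0+\cdots+X_m$ add the components. Its kernel has dimension $\delta=\sum_iH(X_i)-H(X_0,\ldots,X_m)$. Inside the sum of the $\tilde X_i$ listed for $y_j$, choose a subspace $\tilde Y_j$ that $\pi$ maps isomorphically onto $Y_j\cap E_j$. This image has codimension $H(Y_j|E_j)$ in $Y_j$.

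Define $\tilde D_i$ in the same way as $D_i$, using the spaces with tildes. Applying $\pi$ shows that
\[
\dim(\tilde X_i+\tilde D_i)\le H(X_i,D_i)+\delta,\qquad
\dim\tilde D_i\ge H(D_i)-\sum_{j=0}^mH(Y_j|E_j).
\]
Subtracting, we get $\dim(\tilde X_i+\tilde D_i)-\dim\tilde D_i\le\Delta$. Thus $K_i=\tilde X_i\cap\tilde D_i$ has dimension at least $H(X_i)-\Delta$.

Let $M_i$ be the space of linear functionals on $\tilde X_i$ that vanish on a fixed complement of $K_i$. An input $x=(x_0,\ldots,x_m)$ is then a functional on $\tilde X$. Let $W_j$ be the dual space of $\tilde Y_j$, and let $y_j(x)$ be the restriction of $x$ to $\tilde Y_j$. Property (E) holds by the choice of $\tilde Y_j$. If the quantities listed for $x_i$ are zero, then $x$ vanishes on $\tilde D_i$. So $x_i$ vanishes on $K_i$ as well as on its complement, and (D) holds.

Finally, $\dim M_i=\dim K_i\ge H(X_i)-\Delta$ and $\dim W_j\le H(Y_j)$. Substituting these bounds in (\ref{eqcount}) gives (\ref{eqrank}). \hfill$\blacksquare$

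\end{document}
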